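# A Short Proof of the Recovery Bound for Contextually Supervised Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wytock and Kolter on recovering the components of an aggregate signal from contextual features. Written in suitable coordinates, the squared error for each component is at most a fixed multiple of the squared length of a standard Gaussian vector. The bound in expectation follows at once, and the high-probability bound follows by comparing the Gaussian density at $x$ and at $x/2$. The proof invokes no concentration inequality, and there is no parameter to optimize or tail bound to invert. It keeps the original error threshold, extends the range $\delta\le 0.1$ to $\delta<1/4$, and lowers the stated failure probability from $\delta$ to $\delta^{n_i}$ for a source with $n_i$ features.

## 1 Introduction

We study *contextually supervised source separation*, where a sum of unknown signals is to be split into its parts using features that are known to predict each part. A typical example is a household's electricity use, in which outdoor temperature predicts the share due to cooling. Wytock and Kolter [1] introduced this setting and analyzed it under squared loss and Gaussian noise. Their theorem says that the error for a source is governed by how nearly its features can be imitated by those of the other sources. Correlation among its own features does no harm.

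In this note, we prove that theorem by a more direct route. Most of the original argument goes into deriving an optimized tail bound at every threshold, solving for the threshold, and weakening the answer to a closed form. At the threshold that appears in the theorem, a single rescaling of the Gaussian density suffices. The dimension then enters only as a common exponent, and all that remains to check is $2\sqrt\delta<1$. The contributions are 1) a complete proof of the theorem in a few lines; and 2) a stronger statement obtained from those same lines. The rescaling device itself is classical, and we credit it below.

## 2 Related work

The proof in [1] treats the error as a Gaussian vector with one coordinate per time step, so its covariance is singular. It computes the moment generating function of the squared norm by regularizing the covariance and taking a limit. It then bounds a determinant, optimizes a Chernoff parameter, and inverts the result with the Lambert $W$ function. The last step is an inequality for $W$, uniform in the dimension and in $\delta$, which is stated there without proof. We know of no later proof written specifically for this theorem.

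General results on Gaussian quadratic forms give other routes. The high-probability bound follows from the inequality of Laurent and Massart [2], in the matrix form given by Hsu, Kakade and Zhang [3, Proposition 1]. That deduction is short because the citation carries the work: diagonalization, a product of moment generating functions, an estimate for its logarithm, and an optimization and inversion. Barvinok [4, Lemmas 2.1 and 5.1] instead uses convexity to reduce a diagonalized form to rank one, together with Markov's inequality and an explicit moment computation. These results use finer spectral information than the theorem requires, and can give smaller thresholds.

The method used here comes from the geometry of numbers. Banaszczyk [5] bounded the Gaussian mass of a lattice outside a ball by comparison with a wider Gaussian. Regev's notes [6] present this with the width doubled, as we do, and Miller and Stephens-Davidowitz [7, Theorem 2.3] extend it to other functions. On a lattice the argument needs Poisson summation, while on $\mathbb R^d$ a change of variables is enough. The inequality in our Lemma 1 is therefore not new. It also coincides with the textbook chi-square Chernoff bound at the fixed parameter $3/8$. The simplification lies in applying this comparison to the whitened coefficients, directly at the required threshold.

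## 3 Optimization formulation

We use the notation of [1]. There are $k$ unobserved signals $y_1,\dots,y_k\in\mathbb R^T$, and we observe $\bar y=\sum_i y_i$. Source $i$ has a fixed feature matrix $X_i\in\mathbb R^{T\times n_i}$ with $n_i\ge1$. With squared loss and no regularization, the separation problem is

$$
\underset{y_1,\dots,y_k,\;\theta}{\text{minimize}}\;\;\sum_{i=1}^k\|y_i-X_i\theta_i\|_2^2
\qquad\text{subject to}\;\;\sum_{i=1}^k y_i=\bar y .
$$

Let $X=[X_1\;\cdots\;X_k]$, and let $\theta$ stack the vectors $\theta_i$. For fixed $\theta$ it is optimal to share the residual equally among the sources, which leaves the objective $\|\bar y-X\theta\|_2^2/k$. We assume that $X$ has full column rank, so the estimator is

$$
\hat\theta=(X^TX)^{-1}X^T\bar y. \tag{1}
$$

## 4 Theoretical analysis

Suppose that the sources are generated by

$$
y_i=X_i\theta_i^\star+w_i,\qquad w_i\sim\mathcal N(0,\sigma_i^2I), \tag{2}
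$$

with $w_1,\dots,w_k$ independent. Full rank and independence are implicit in [1], which inverts $X^TX$ and adds the noise variances. Write $(X^TX)^{-1}_{ii}$ for the $i$th diagonal block of $(X^TX)^{-1}$, and set

$$
\sigma^2=\sum_{j=1}^k\sigma_j^2,\qquad
\rho_i=\lambda_{\max}\!\left(X_i^TX_i(X^TX)^{-1}_{ii}\right),\qquad
\mathrm{RMSE}(X_i\hat\theta_i)=\frac{\|X_i\hat\theta_i-X_i\theta_i^\star\|_2}{\sqrt T}.
$$

**Theorem 1.** *Under the model (2), the estimator (1) satisfies, for each $i$,*

$$
\mathbf E\,\|X_i\hat\theta_i-X_i\theta_i^\star\|_2^2
=\sigma^2\operatorname{tr}\!\left(X_i^TX_i(X^TX)^{-1}_{ii}\right)
\le\sigma^2n_i\rho_i. \tag{3}
$$

*For $0<\delta<1/4$, the bound*

$$
\mathrm{RMSE}(X_i\hat\theta_i)\le\sqrt{\frac{4\sigma^2n_i\rho_i\log(1/\delta)}{T}} \tag{4}
$$

*holds with probability greater than $1-\delta^{n_i}$, and hence greater than $1-\delta$.*

Taking $\delta\le0.1$ gives Theorem 1 of [1], with the same constants. The quantity $\rho_i$ depends only on the features. It equals $1$ when the features of source $i$ are orthogonal to all the others, and it is large when some combination of them lies close to the span of the others.

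### 4.1 Proofs

The argument has two parts. The first bounds the length of a standard Gaussian vector. The second expresses the recovery error in terms of such a vector.

**Lemma 1.** *If $z\sim\mathcal N(0,I_d)$ and $0<\delta<1$, then*

$$
P\left(\|z\|_2^2>4d\log(1/\delta)\right)\le\left(2\delta^{3/2}\right)^d .
$$

*Proof.* Let $\varphi(x)\propto e^{-\|x\|_2^2/2}$ be the density of $z$. On the set where $\|x\|_2^2>4d\log(1/\delta)$,

$$
\varphi(x)=e^{-3\|x\|_2^2/8}\,\varphi(x/2)\le\delta^{3d/2}\,\varphi(x/2).
$$

Integrate over this set and use $\int_{\mathbb R^d}\varphi(x/2)\,dx=2^d$. $\square$

*Proof of Theorem 1.* By (1) and (2),

$$
\hat\theta-\theta^\star=(X^TX)^{-1}X^T\sum_j w_j\sim\mathcal N\!\left(0,\sigma^2(X^TX)^{-1}\right).
$$

Thus $\hat\theta_i-\theta_i^\star$ has the law of $\sigma Sz$, where $z\sim\mathcal N(0,I_{n_i})$ and $S$ is the positive definite square root of $(X^TX)^{-1}_{ii}$. The symmetric positive semidefinite matrix $M=SX_i^TX_iS$ is similar to $S^{-1}MS=X_i^TX_i(X^TX)^{-1}_{ii}$, so it has the same trace and the same largest eigenvalue $\rho_i$. With $\overset{d}{=}$ denoting equality in distribution,

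$$
\|X_i\hat\theta_i-X_i\theta_i^\star\|_2^2\;\overset{d}{=}\;\sigma^2z^TMz\;\le\;\sigma^2\rho_i\|z\|_2^2. \tag{5}
$$

Since $\mathbf E\,zz^T=I$, taking expectations in (5) gives (3). By (5) and Lemma 1, the probability that (4) fails is at most

$$
P\left(\|z\|_2^2>4n_i\log(1/\delta)\right)\le\left(2\delta^{3/2}\right)^{n_i}<\delta^{n_i},
$$

because $2\sqrt\delta<1$. $\square$

## 5 Conclusion and discussion

Both parts of the recovery theorem follow from (5), and the tail estimate uses only the shape of the Gaussian density and the fact that it integrates to one. Working with the $n_i$ coefficients instead of the $T$ fitted values removes the singular covariance. Fixing the scale at $2$ removes the optimization, the Lambert function, and the inequality needed to bound it.

Wytock and Kolter also remark that their intermediate bound can be tighter than (4). That refinement is not needed for the theorem, but the same comparison recovers it. For $s\ge1$ and $\|x\|_2^2>sd$, we have

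$$
\varphi(x)=e^{-(1-1/s)\|x\|_2^2/2}\,\varphi(x/\sqrt s)\le e^{-(s-1)d/2}\,\varphi(x/\sqrt s).
$$

Integrating as before and applying (5) with $d=n_i$ gives

$$
P\left(\mathrm{RMSE}(X_i\hat\theta_i)>\sqrt{\frac{s\,\sigma^2n_i\rho_i}{T}}\right)\le\left(se^{1-s}\right)^{n_i/2}.
$$

The right side is exactly the expression inverted in [1].

## References

[1] M. Wytock and J. Z. Kolter. Contextually supervised source separation with application to energy disaggregation. arXiv:1312.5023, 2013. Conference version in *Proceedings of AAAI*, 2014. Numbering follows the arXiv version.

[2] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

[3] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012. Numbering follows arXiv:1110.2842.

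[4] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. arXiv:1305.0243, 2013.

[5] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296(4):625–635, 1993.

[6] O. Regev. *Lattices in Computer Science*, Lecture 11: Transference theorems. Lecture notes (scribe E. Verbin), Tel Aviv University, 2004.

[7] S. D. Miller and N. Stephens-Davidowitz. Kissing numbers and transference theorems from generalized tail bounds. arXiv:1802.05708, 2018.
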